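\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Short Proof of the Approximate Core Theorem\\ for Public Goods under Large-Capacity Packing Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the allocation of indivisible public goods to agents with additive utilities, where each good is worth at most $1$ to each agent. The main theorem of Fain, Munagala, and Shah (2018) concerns $K$ packing constraints with coefficients in $[0,1]$ and capacities $\omega(\delta^{-2}\log K)$. It approximates the core within a factor $1+\delta$ and an additive term that grows logarithmically with parameters of the instance.

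We give a short, elementary proof of a stronger statement. For $\delta\in(0,1]$ and capacities at least $121\,\delta^{-2}\ln(eK)$, a deterministic polynomial time algorithm achieves the factor $1+\delta$ with additive term $1+\delta$. No constant below $1$ is possible. The algorithm adds or deletes one good at a time so as to increase harmonic welfare minus an exponential penalty, and one inequality at the local optimum yields both feasibility and fairness. The same welfare lemma also reproves and sharpens the theorems of Fain, Munagala, and Shah for matroids and matchings.
\end{abstract}

\section{Introduction}

A public good serves everyone at once, so a community that buys such goods must settle on one selection for all of its members. Suppose a transit authority is choosing among a thousand improvements to its network, with limited money, crews, and vehicles. If a third of the riders live on the east side, they can reasonably expect about a third of the benefit that a plan devoted to the east side would bring them. So can any other group in proportion to its size, such as night-shift workers, whether or not the authority knows of that group. The \emph{core} asks for a selection that meets all these expectations together.

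With indivisible goods the core can be empty. Fain, Munagala, and Shah~\cite{FMS} proved that it can be approximated when each good uses only a small part of each resource. This paper gives a simpler proof of their theorem, with a better bound.

\subsection{Public Goods Model}

We use the model of~\cite{FMS}. There are agents $N=[n]$ and a set $W$ of $m$ elements. Agent $i$ values element $j$ at $u_{ij}\in[0,1]$, and values a set $\bc\subseteq W$ at $u_i(\bc)=\sum_{j\in\bc}u_{ij}$. An \emph{outcome} is a feasible subset of $W$, in one of three senses.

\paragraph{Matroid Constraints.} The outcomes are the bases of a matroid on $W$, given by an independence oracle. Public decision making~\cite{CFS} is a special case.

\paragraph{Matching Constraints.} The outcomes are the matchings of a graph with edge set $W$.

\paragraph{Packing Constraints.} We are given coefficients $a_{kj}\in[0,1]$ and capacities $b_k>0$ for $k\in[K]$. The outcomes are the sets $\bc$ with $\sum_{j\in\bc}a_{kj}\le b_k$ for every $k$.

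\subsection{Prior Work: Approximate Core Outcomes}

\begin{definition}[\cite{FMS}]\label{def:core}
An outcome $\bc$ is a \textbf{$(\delta,\alpha)$-core outcome} if no coalition $S\subseteq N$ and outcome $\bh$ satisfy
\[
\frac{|S|}{n}\,u_i(\bh)\ \ge\ (1+\delta)\,u_i(\bc)+\alpha\qquad\text{for all } i\in S,
\]
with strict inequality for some $i\in S$.
\end{definition}

The main theorem of~\cite{FMS} (Theorem~3 there, refined as Theorem~5) says the following. For constant $\delta\in(0,1)$ and packing constraints with $b_k=\omega(\delta^{-2}\log K)$, one can compute in polynomial time a $(\delta,\alpha)$-core outcome with
\begin{equation}\label{eq:old}
\alpha=O\!\left(\frac{1}{\delta^4}\log\frac{R\cdot\log^*V_{\max}}{\delta}\right).
\end{equation}
Here $V_{\max}$ is the largest utility that an agent can obtain, and $R$ is a parameter of the instance that is bounded by each of $V_{\max}$, $n$, and the width $\max_k\sum_j a_{kj}/b_k$. As usual, the logarithmic factor in~\eqref{eq:old} is understood to be at least $1$. Some lower bound on the capacities is necessary~\cite[Example~2]{FMS}.

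Their proof computes an approximate fractional core solution by the ellipsoid method, mixes it with a second fractional solution found by linear programming, and rounds the mixture at random. The analysis sorts the agents into groups on an iterated logarithmic scale, bounds the poorly served agents in each group by a tailored Chernoff bound, and ends with a case analysis over coalitions. We know of no other proof.

The same paper obtains a $(0,2)$-core outcome for matroids (computable up to an arbitrarily small additive loss) and a $(\delta,8+6/\delta)$-core outcome for matchings.

\subsection{Our Results}

We derive all three results from one lemma, proved in Section~\ref{sec:prelude}. For matroids and matchings (Sections~\ref{sec:matroid} and~\ref{sec:matching}) we keep the local search strategy of~\cite{FMS} and change the objective.

\begin{theorem}\label{thm:matroid}
Under matroid constraints, a $(0,1)$-core outcome exists. For every $\eta>0$, a $(0,1+\eta)$-core outcome can be found in time polynomial in the input size and $1/\eta$.
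\end{theorem}

\begin{theorem}\label{thm:matching}
Under matching constraints, for every constant $\delta\in(0,1]$, a $(\delta,8+2/\delta)$-core outcome can be found in polynomial time.
\end{theorem}

Our main contribution is the proof of the next theorem. It consists of Sections~\ref{sec:prelude} and~\ref{sec:packing} alone, and it uses no outside result.

\begin{theorem}[Main theorem]\label{thm:packing}
Let $\delta\in(0,1]$, and consider $K$ packing constraints with $b_k\ge 121\,\delta^{-2}\ln(eK)$ for all $k$. Then a $(\delta,1+\delta)$-core outcome exists, and a deterministic algorithm finds one in time polynomial in the input size and $1/\delta$.
\end{theorem}

Theorem~\ref{thm:packing} implies the main theorem of~\cite{FMS}, with $\alpha\le2$ in place of~\eqref{eq:old}. Indeed, for $K\ge2$ our hypothesis holds once $b_k\ge300\,\delta^{-2}\ln K$, so it is weaker than theirs. The case $K=1$, where $\log K$ vanishes, is treated for all capacities at the end of Section~\ref{sec:packing}.

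Theorems~\ref{thm:matroid} and~\ref{thm:packing} also answer two questions in the conclusion of~\cite{FMS}: whether a $(0,1)$-core outcome exists for matroids, and whether $\alpha=O(1)$ is possible for packing constraints with large capacities. In neither setting can $\alpha$ be a constant below $1$ (Lemma~\ref{lem:lower}).

\subsection{Related Work}

\paragraph{Harmonic Welfare.} Our welfare function extends Thiele's proportional approval voting~\cite{Thiele} to real utilities. For approval utilities, its local optima are studied in~\cite{Aziz} and, under matroid constraints, in~\cite{MPS}. Mavrov, Munagala, and Shen~\cite{MMS} use a piecewise linear extension. We use the classical digamma extension, as do Goel, Jiang, and Zhou~\cite{GJZ}. The passage from summed local optimality conditions to the core, through a sum of utility ratios, follows~\cite{FMS}.

\paragraph{Core with Endowments.} A different notion of core scales down a coalition's budget and leaves its utility unscaled. Becker, Greger, and Peters~\cite{BGP} proved that this core is nonempty in approval-based committee elections, using an objective called harmonic entropy. The work closest to ours in method is Skowron's extension~\cite{Skowron} to additive utilities under one budget constraint. He maximizes a weighted harmonic entropy minus a linear cost over all sets, and obtains feasibility from deletions and fairness from additions. Our proof has the same outline, and our inequalities~\eqref{eq:H} are a special case of his Lemma~1. When $K=1$, his price argument can also be applied to a fractionally scaled deviation, and then gives existence of a $(0,1)$-core outcome in the sense of Definition~\ref{def:core}. His paper does not treat several constraints or give a polynomial time algorithm. Our proof needs no payment systems.

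\paragraph{Penalties for Packing.} Exponential penalties are a standard tool for fractional packing~\cite{PST}. Subtracting a congestion penalty from logarithmic utility goes back to Kelly, Maulloo, and Tan~\cite{KMT}, and Mara\v{s}evi\'c, Stein, and Zussman~\cite{MSZ} use exponential prices for fair fractional packing. We apply such a penalty directly to integral solutions.

\section{Prelude: Harmonic Welfare}\label{sec:prelude}

For sets $\bc,\bh\subseteq W$, define
\[
\Gamma(\bc,\bh)=\frac1n\sum_{i\in N}\frac{u_i(\bh)}{u_i(\bc)+1}.
\]
As in~\cite{FMS}, a bound on this average rules out every coalition at once.

\begin{lemma}\label{lem:ratio}
If $\bc$ is an outcome and $\Gamma(\bc,\bh)\le1+\delta$ for every outcome $\bh$, then $\bc$ is a $(\delta,1+\delta)$-core outcome.
\end{lemma}
\begin{proof}
If $S$ and $\bh$ violate Definition~\ref{def:core}, then $u_i(\bh)/(u_i(\bc)+1)\ge(1+\delta)\,n/|S|$ for all $i\in S$, strictly for some $i$. Summing over $S$ gives $\Gamma(\bc,\bh)>1+\delta$.
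\end{proof}

Extend the harmonic numbers to real $x\ge0$, and define the \emph{harmonic welfare} $F$, by
\[
H(x)=\sum_{t=1}^{\infty}\left(\frac1t-\frac1{t+x}\right),
\qquad
F(\bc)=\frac1n\sum_{i\in N}H(u_i(\bc)).
\]
Then $0\le F(\bc)\le H(m)\le1+\ln m$. The next lemma bounds $\Gamma(\bc,\bh)$ by the gains of small moves from $\bc$ toward $\bh$. We write $\sd$ for symmetric difference.

\begin{lemma}\label{lem:exchange}
Let $\bc,\bh\subseteq W$. Let $\mathcal T$ be a partition of $\bc\sd\bh$ such that $|u_i(\bc\sd T)-u_i(\bc)|\le1$ for all $i\in N$ and $T\in\mathcal T$. Then
\[
\Gamma(\bc,\bh)\ \le\ 1+\sum_{T\in\mathcal T}\bigl(F(\bc\sd T)-F(\bc)\bigr).
\]
\end{lemma}
\begin{proof}
For $x,x'\ge0$ we have $H(x')-H(x)=(x'-x)\sum_{t\ge1}\frac1{(t+x)(t+x')}$. The series decreases in $x'$. It telescopes to $1/(x+1)$ at $x'=x+1$ and, if $x>0$, to $1/x$ at $x'=x-1$. Hence
\begin{equation}\label{eq:H}
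H(x')-H(x)\ \ge\
\begin{cases}
(x'-x)/(x+1)&\text{if } x\le x'\le x+1,\\
(x'-x)/x&\text{if } x-1\le x'<x.
\end{cases}
\end{equation}
Fix an agent $i$, and put $x=u_i(\bc)$ and $x'=u_i(\bc\sd T)=x+u_i(T\setminus\bc)-u_i(T\cap\bc)$. In either case of~\eqref{eq:H},
\[
H(x')-H(x)\ \ge\ \frac{u_i(T\setminus\bc)}{x+1}-\frac{u_i(T\cap\bc)}{x},
\]
where $0/0$ means $0$. The right side, summed over $T\in\mathcal T$, is
\[
\frac{u_i(\bh\setminus\bc)}{x+1}-\frac{x-u_i(\bh\cap\bc)}{x}\ \ge\ \frac{u_i(\bh)}{x+1}-1.
\]
Averaging over the agents proves the lemma.
\end{proof}

\paragraph{Precision.} Each algorithm below makes moves that improve an objective by more than a threshold $\tau$, where $1/\tau$ is polynomially bounded. To implement it, estimate each gain within $\tau/4$ and move when the estimate exceeds $\tau/2$. Every move then gains at least $\tau/4$, and at termination no move gains more than $\tau$. This accuracy takes polynomial time, since truncating $H(x)$ after $s$ terms changes it by at most $x/s$.

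\section{Matroid Constraints}\label{sec:matroid}

\paragraph{Algorithm.} Fix $\tau\ge0$ and start from any basis $\bc$. While swapping one element for another gives a basis whose welfare $F$ is larger by more than $\tau$, make the swap.

\paragraph{Analysis.} Let $\bc$ be the final basis and $\bh$ any basis. Brualdi's exchange theorem~\cite{Brualdi} states that there is a bijection $f:\bc\setminus\bh\to\bh\setminus\bc$ such that $\bc\sd\{j,f(j)\}$ is a basis for every $j\in\bc\setminus\bh$. Lemma~\ref{lem:exchange}, applied to the pairs $\{j,f(j)\}$, gives $\Gamma(\bc,\bh)\le1+m\tau$. By Lemma~\ref{lem:ratio}, $\bc$ is an $(m\tau,1+m\tau)$-core outcome.

With $\tau=0$, the search ends because there are finitely many bases, and it returns a $(0,1)$-core outcome. With $\tau=\eta/(m(m+1))$, it ends after polynomially many swaps. Since $u_i(\bc)\le m$, we then have $(1+m\tau)(u_i(\bc)+1)\le u_i(\bc)+1+\eta$, so $\bc$ is a $(0,1+\eta)$-core outcome. This proves Theorem~\ref{thm:matroid}.\qed

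\section{Matching Constraints}\label{sec:matching}

We use short augmentations, as~\cite{FMS} do following Hougardy and Vinkemeier~\cite{HV}.

\paragraph{Algorithm.} Let $q=\lfloor1/\delta\rfloor+2$, $\kappa=2q-1$, and $\theta=(1+\delta)(1-1/q)-1$. Then $\theta>0$, because $q-1>1/\delta$. Divide all utilities by $\kappa$, and start from the empty matching. While some matching that differs from the current one in at most $2\kappa$ edges increases $F$ by more than $\theta/m$, move to it. For constant $\delta$ this takes polynomial time.

\paragraph{Analysis.} Let $\bc$ be the final matching and $\bh$ any matching. Along each alternating path or cycle of $\bc\sd\bh$, number the edges of $\bh$ consecutively. The residues modulo $q$ split $\bh\setminus\bc$ into $q$ classes. As $\Gamma(\bc,\cdot)$ is additive and nonnegative, deleting a suitable class from $\bh$ leaves a matching $\bh'$ with $\Gamma(\bc,\bh')\ge(1-1/q)\,\Gamma(\bc,\bh)$.

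A component $T$ of $\bc\sd\bh'$ has at most $2(q-1)$ edges of $\bh'$: they form one run of at most $q-1$ consecutive numbers, or two such runs that meet where the numbering of a cycle starts. Since $T$ alternates, it has at most $\kappa$ edges of $\bc$. So $\bc\sd T$ is a matching that the algorithm examined, and passing to it changes each scaled utility by at most $1$. Lemma~\ref{lem:exchange} gives $\Gamma(\bc,\bh')\le1+\theta$, and hence $\Gamma(\bc,\bh)\le1+\delta$.

By Lemma~\ref{lem:ratio}, $\bc$ is a $(\delta,(1+\delta)\kappa)$-core outcome for the original utilities. Finally, $(1+\delta)\kappa\le(1+\delta)(3+2/\delta)\le8+2/\delta$. This proves Theorem~\ref{thm:matching}.\qed

\section{General Packing Constraints}\label{sec:packing}

\subsection{Proof Idea}

Maximizing smoothed Nash welfare over the feasible sets can fail badly even for one packing constraint~\cite[Example~3]{FMS}. A hard constraint may force a large element out to make room for a small one. We therefore search over \emph{all} subsets of $W$, and charge for each resource a price that is exponential in its load. Because capacities are large, adding or deleting one element barely moves the prices. At a local optimum the total price of the chosen elements is bounded, so no resource is overused. Resources with substantial slack are almost free, so no feasible set costs much more than the chosen one. Lemma~\ref{lem:exchange} turns this into a bound on $\Gamma$.

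\subsection{Algorithm}

Put $\eps=\delta/11$ and $\lambda=\ln(eK)/\eps$. The hypothesis of Theorem~\ref{thm:packing} gives
\begin{equation}\label{eq:small}
\lambda\,a_{kj}/b_k\le\eps\qquad\text{for all } k,j.
\end{equation}
For $\bc\subseteq W$, define the loads and the penalty by
\[
L_k(\bc)=\sum_{j\in\bc}\frac{a_{kj}}{b_k},
\qquad
\Phi(\bc)=\frac2\lambda\sum_{k=1}^K e^{\lambda(L_k(\bc)-1)}.
\]
\begin{enumerate}
\item Start with $\bc=\emptyset$.
\item While adding or deleting one element increases $F(\bc)-\Phi(\bc)$ by more than $\eps/m$, do so.
\item Output $\bc$.
\end{enumerate}

\subsection{Analysis}

The objective starts at $-2Ke^{-\lambda}/\lambda\ge-1$ and never exceeds $1+\ln m$. So there are $O(m\ln(em)/\delta)$ iterations, and the algorithm runs in polynomial time.

Let $\bc$ be the output. Define the price of resource $k$, and the price of a set $\bh\subseteq W$, by
\[
y_k=2e^{\lambda(L_k(\bc)-1)},
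\qquad
p(\bh)=\sum_k y_kL_k(\bh).
\]

\paragraph{Local Optimality.} For $|z|\le\eps$ we have $e^z-1\le z+z^2\le z+\eps|z|$. By~\eqref{eq:small}, adding an element $j$ to $\bc$ therefore raises $\Phi$ by at most $(1+\eps)\,p(\{j\})$, and deleting an element $j$ lowers $\Phi$ by at least $(1-\eps)\,p(\{j\})$. Since the algorithm has stopped,
\[
F(\bc\sd\{j\})-F(\bc)\ \le\ \frac{\eps}{m}+
\begin{cases}
\phantom{-}(1+\eps)\,p(\{j\})&\text{if } j\notin\bc,\\
-(1-\eps)\,p(\{j\})&\text{if } j\in\bc.
\end{cases}
\]
Apply Lemma~\ref{lem:exchange} with $\bc\sd\bh$ split into singletons, and add $2\eps\,p(\bc\cap\bh)\ge0$ to the right side. We obtain, for every $\bh\subseteq W$,
\begin{equation}\label{eq:key}
\Gamma(\bc,\bh)\ \le\ 1+\eps+(1+\eps)\,p(\bh)-(1-\eps)\,p(\bc).
\end{equation}

\paragraph{Feasibility.} Taking $\bh=\emptyset$ in~\eqref{eq:key} gives $p(\bc)\le(1+\eps)/(1-\eps)\le2$. If some load $L_k(\bc)$ exceeded $1$, then the term $y_kL_k(\bc)$ of $p(\bc)$ would alone exceed $2$. So $\bc$ is feasible.

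\paragraph{Approximate Core.} Let $Y=\sum_k y_k$. Since $\ln z\le z$,
\[
\lambda\,(1-L_k(\bc))=\ln K+\ln\frac{2}{Ky_k}\ \le\ \ln K+\frac{2}{Ky_k}.
\]
Multiplying by $y_k/\lambda$ and summing over $k$ gives
\[
Y-p(\bc)\ \le\ \frac{Y\ln K+2}{\lambda}\ \le\ \eps\,(Y+2).
\]
As $p(\bc)\le2$, it follows that $Y\le(2+2\eps)/(1-\eps)\le3$, and so $Y-p(\bc)\le5\eps$. Every feasible $\bh$ has $p(\bh)\le Y$. For such $\bh$, inequality~\eqref{eq:key} gives
\[
\Gamma(\bc,\bh)\ \le\ 1+\eps+\bigl(Y-p(\bc)\bigr)+\eps\bigl(Y+p(\bc)\bigr)\ \le\ 1+11\eps\ =\ 1+\delta.
\]
Lemma~\ref{lem:ratio} completes the proof of Theorem~\ref{thm:packing}.\qed

\subsection{Remarks and Lower Bound}

\paragraph{Fractional Deviations.} The analysis in~\cite{FMS} also covers coalitions that deviate to a fractional outcome, and so does ours. Both sides of~\eqref{eq:key} are affine in the indicator vector of $\bh$, so the inequality extends to $[0,1]^m$. The remaining steps are unchanged.

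\paragraph{A Single Constraint.} For $K=1$, the condition $b_1=\omega(\delta^{-2}\log K)$ imposes nothing if it is read literally. The bound~\eqref{eq:old} follows under this reading too. Discard the elements with $a_{1j}/b_1>\eps^2$. The others satisfy~\eqref{eq:small}, which is all that the proof needs from the capacities. Any outcome contains fewer than $\eps^{-2}$ discarded elements, and they are worth at most $\eps^{-2}$ in total to any agent. Running the algorithm on the remaining elements therefore gives a $(\delta,1+\delta+121/\delta^2)$-core outcome of the original instance.

\paragraph{Lower Bound.} A lower bound of $1$ on the additive term for matroids appears in~\cite{FMS}. The following instance shows that it persists with a multiplicative loss and arbitrarily large capacity.

\begin{lemma}\label{lem:lower}
For every integer $b\ge1$, there is an instance with the single constraint $|\bc|\le b$ that has no $(\delta,\alpha)$-core outcome for any $\delta\ge0$ and $\alpha<b/(b+1)$. The same holds for the bases of a uniform matroid of rank $b$.
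\end{lemma}
\begin{proof}
Take $b+1$ agents and $b+1$ disjoint sets of $b$ elements each. Agent $i$ has utility $1$ for the elements of the $i$th set and $0$ for all others. Every outcome gives some agent utility $0$. Deviating alone to her own set, she obtains scaled utility $b/(b+1)>\alpha$.
\end{proof}

\section{Conclusion}

Once large-capacity packing constraints are replaced by prices, local search handles them much as it handles matroids and matchings. The resulting additive term, $1+\delta$, is independent of the instance and within $\delta$ of the best possible constant. Our argument leaves two questions open. It does not decide whether matchings always admit a $(0,1)$-core outcome, as asked in~\cite{FMS}. Nor does it show whether the capacities in Theorem~\ref{thm:packing} must grow quadratically in $1/\delta$.

\end{document}
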